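\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\mK}{{\bm K}}
\newcommand{\mU}{{\bm U}}
\newcommand{\mV}{{\bm V}}
\newcommand{\mD}{{\bm D}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mS}{{\bm \Sigma}}
\newcommand{\hK}{\widehat{\bm K}}
\newcommand{\hU}{\widehat{\bm U}}
\newcommand{\hV}{\widehat{\bm V}}
\newcommand{\hW}{\widehat{\bm W}}
\newcommand{\hS}{\widehat{\bm \Sigma}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bx}{{\bm x}}
\newcommand{\br}{{\bm r}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bz}{{\bm z}}
\newcommand{\hx}{\widehat{\bm x}}
\newcommand{\hr}{\widehat{\bm r}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ts}{\mathrm{TSVD}}

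\title{SHORT PROOFS OF ERROR BOUNDS FOR\\
TRUNCATED SINGULAR VALUE DECOMPOSITION APPROXIMATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper we give short, self-contained proofs of the error bounds of
Garvey, Meng and Nagy for an approximate truncated singular value
decomposition. Their main theorem, on singular subspaces, requires a gap
condition that its statement leaves implicit. Under that condition it follows
from one estimate of a ratio of two lengths. This shortens a classical argument
of Wedin by removing its matrix equations, although the resulting scalar
inequalities are the same. When the approximation has full rank $k$, we also
prove their pseudoinverse and solution bounds without the pseudoinverse
perturbation theorem on which they were based. The direct proof gives more: in
the pseudoinverse bound the golden ratio is replaced by $1$ and the largest
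singular value by the $k$th, and equality can occur.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we study the error made when a discrete ill-posed problem
\[
  \bd=\mK\bx+{\bm e},\qquad \mK\in\mathbb{R}^{N\times N},
\]
with data $\bd$ and noise ${\bm e}$, is regularized with an approximate
truncated singular value decomposition (TSVD) in place of the exact one. All
norms are $2$-norms. Fix $1\le k<N$ and an SVD
\begin{equation}\label{eq:svd}
  \mK=\mU\mS\mV^T=\mU_k\mS_k\mV_k^T+\mU_0\mS_0\mV_0^T ,
\end{equation}
where $\mU=[\,\mU_k\ \ \mU_0\,]$, $\mV=[\,\mV_k\ \ \mV_0\,]$, and $\mS_k$ holds
the first $k$ of the singular values $\sigma_1\ge\dots\ge\sigma_N$. The TSVD
operator and solution are
\[
  \mK_\ts=\mU_k\mS_k\mV_k^T,\qquad \bx_\ts=\mK_\ts^\dagger\bd .
\]

For the large matrices of image restoration, Garvey, Meng and Nagy \cite{GMN}
approximate $\mK_\ts$ by means of Kronecker products. Their main theorem
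\cite[Theorem~3.1]{GMN} bounds the errors in the left and right singular
subspaces. Two companion results \cite[Theorems~3.2 and~3.3]{GMN} bound the
errors in the pseudoinverse and in the solution. The first proof expands two
block matrix identities and substitutes each into the other. The other two rest
on Wedin's perturbation theorem for pseudoinverses \cite{Wedin73} and on a
formula for the distance between orthogonal projectors.

We prove all three results by following the action of $\mK$ on single vectors.
A subspace error is the largest fraction of a vector's length that can lie
outside the approximate subspace. Applying $\mK$ to a unit vector in the range
of $\mV_k$ produces a vector of length at least $\sigma_k$, and the triangle
inequality bounds the part that lies outside. Dividing the second length by the
first, and using symmetry, proves the main theorem.

The gain is of different sizes for the different results. For the main theorem,
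the shortest earlier route we know is an adaptation of Wedin's proof of the
$\sin\theta$ theorem \cite{Wedin72,LTZ}. We reach the same two scalar
inequalities without forming its coupled Sylvester equations. This is a modest
shortening, and not a new mechanism. For the companion results, the proof
dispenses with both cited tools and yields stronger bounds.

Section~\ref{sec:decomp} describes the approximation and
Section~\ref{sec:method} contains the proofs. Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:related} makes the comparison with earlier work.

\section{Block Decomposition}\label{sec:decomp}

The method of \cite{GMN} starts from a Kronecker sum
$\mK=\sum_i{\bm A}_i\otimes{\bm B}_i$. It expresses $\mK$ in the singular
vectors of the first term, sorted by singular value, and diagonalizes the
leading $k\times k$ block by a small SVD. When every term of the sum is kept,
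the outcome is an exact factorization
\begin{equation}\label{eq:block}
  \mK=\hU
  \begin{bmatrix}\hS_k&\hW_{12}\\ \hW_{21}&\mD\end{bmatrix}
  \hV^T ,
\end{equation}
where $\hU=[\,\hU_k\ \ \hU_0\,]$ and $\hV=[\,\hV_k\ \ \hV_0\,]$ are orthogonal
and $\hS_k$ is diagonal with entries $\hs_1\ge\dots\ge\hs_k\ge0$. The block
$\mD$ is written $\hS_0+{\bm W}_{22}$ in \cite{GMN}. The approximate operator
and solution are
\[
  \hK_\ts=\hU_k\hS_k\hV_k^T,\qquad \hx_\ts=\hK_\ts^\dagger\bd .
\]
Kronecker structure plays no further part, so (\ref{eq:block}) may be any
factorization of this form. We abbreviate the two subspace errors and the three
block norms by
\[
  \alpha=\|\mU_k^T\hU_0\|,\quad \beta=\|\mV_k^T\hV_0\|,\qquad
  b=\|\hW_{12}\|,\quad c=\|\hW_{21}\|,\quad \delta=\|\mD\| .
\]

\section{Method}\label{sec:method}

In this section we choose coordinates and then prove the bounds for the
subspaces, the pseudoinverse and the solution, in that order.

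\subsection{Choice of Coordinates}

Orthogonal changes of basis preserve all the norms involved, so we take
$\hU=\hV=\mI$. Call the first $k$ entries of a vector $\bu$ its \emph{head}
$\bu_1$, and the remaining entries its \emph{tail} $\bu_2$. Let $\cU$ and $\cV$
be the ranges of $\mU_k$ and $\mV_k$. Since $\alpha=\|\hU_0^T\mU_k\|$ and
$\beta=\|\hV_0^T\mV_k\|$, the definition of the matrix norm reads
\[
  \alpha=\max_{{\bm 0}\ne\bu\in\cU}\frac{\|\bu_2\|}{\|\bu\|},\qquad
  \beta=\max_{{\bm 0}\ne\bv\in\cV}\frac{\|\bv_2\|}{\|\bv\|}.
\]

\subsection{Approximation Quality}

We start with the main theorem.

\begin{theorem}[{\cite[Theorem~3.1]{GMN}}]\label{thm:subspace}
Let $\mK$ have the factorizations (\ref{eq:svd}) and (\ref{eq:block}), and
suppose that $\sigma_k>\delta$. Then
\begin{equation}\label{eq:subspace}
  \|\mU_k^T\hU_0\|\le\frac{\sigma_kc+b\,\delta}{\sigma_k^2-\delta^2}
  \qquad\text{and}\qquad
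  \|\mV_k^T\hV_0\|\le\frac{\sigma_kb+c\,\delta}{\sigma_k^2-\delta^2}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\mK$ maps $\cV$ onto $\cU$, and $\|\mK\bv\|\ge\sigma_k$ for every
unit vector $\bv\in\cV$. Therefore
\begin{equation}\label{eq:ratio}
  \alpha=\max_{\bv\in\cV,\ \|\bv\|=1}
  \frac{\|\hW_{21}\bv_1+\mD\bv_2\|}{\|\mK\bv\|}
  \le\frac{c+\delta\beta}{\sigma_k}.
\end{equation}
Transposing $\mK$ exchanges $\alpha$ with $\beta$ and $b$ with $c$, so also
$\sigma_k\beta\le b+\delta\alpha$. Thus
$\sigma_k^2\alpha\le\sigma_kc+\delta(b+\delta\alpha)$. This is the first bound,
and transposing gives the second.
\end{proof}

The hypothesis $\sigma_k>\delta$ is not printed in \cite{GMN}, but the proof
there uses it when dividing by $\sigma_k^2-\delta^2$. It costs nothing. If
$\sigma_k\le\delta$, the inequalities with the denominator cleared hold
trivially, while (\ref{eq:subspace}) itself is undefined or can be false
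(Section~\ref{ssec:gap}).

We turn to the pseudoinverse, for which no gap is needed.

\begin{theorem}\label{thm:pinv}
Let $\mK$ have the factorizations (\ref{eq:svd}) and (\ref{eq:block}), and
suppose that $\hs_k>0$. Then
\begin{equation}\label{eq:pinv}
  \frac{\|\mK_\ts^\dagger-\hK_\ts^\dagger\|}{\|\mK_\ts^\dagger\|}
  \le\frac{1}{\hs_k}\Bigl(\sigma_k\|\mV_k^T\hV_0\|+\|\hW_{21}\|\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $\hS_k$ is invertible, $\mK$ has rank at least $k$. Hence $\sigma_k>0$
and $\|\mK_\ts^\dagger\|=1/\sigma_k$. Take any unit vector $\bd$ and write
$\bx=\bx_\ts$ and $\hx=\hx_\ts$. We must show that
$\sigma_k\hs_k\|\bx-\hx\|\le c+\sigma_k\beta$.

If an orthogonal matrix has leading $k\times k$ block ${\bm Q}$, its two
off-diagonal blocks have squared norms $\|\mI-{\bm Q}^T{\bm Q}\|$ and
$\|\mI-{\bm Q}{\bm Q}^T\|$. Both equal $1-\sigma_{\min}({\bm Q})^2$. Applied to
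$\mU$ and $\mV$, this gives
\begin{equation}\label{eq:flip}
  \|\hU_k^T\mU_0\|=\alpha,\qquad \|\hV_k^T\mV_0\|=\beta .
\end{equation}
So there is a unit vector $\bu=\mU_0\bz$ with $\|\bu_1\|=\alpha$ and
$\|\bu_2\|=\sqrt{1-\alpha^2}$. The head of $\mK^T\bu=\mV_0\mS_0\bz$ has length
at most $\sigma_k\beta$, and it equals $\hS_k\bu_1+\hW_{21}^T\bu_2$. Hence
\begin{equation}\label{eq:cos}
  \hs_k\alpha\le c\sqrt{1-\alpha^2}+\sigma_k\beta .
\end{equation}

The approximate solution and its residual are
\[
  \hx=\begin{bmatrix}\hS_k^{-1}\bd_1\\ {\bm 0}\end{bmatrix},\qquad
  \hr=\bd-\mK\hx
     =\begin{bmatrix}{\bm 0}\\ \bd_2-\hW_{21}\hS_k^{-1}\bd_1\end{bmatrix}.
\]
By (\ref{eq:svd}), the error has components
$\mV_k^T(\bx-\hx)=\mS_k^{-1}\mU_k^T\hr$ and $\mV_0^T(\bx-\hx)=-\mV_0^T\hx$. As
$\hr$ has zero head, $\|\mU_k^T\hr\|\le\alpha\|\hr\|$. As $\hx$ has zero tail,
(\ref{eq:flip}) gives $\|\mV_0^T\hx\|\le\beta\|\hx\|$. Therefore
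\begin{equation}\label{eq:pyth}
  \sigma_k^2\|\bx-\hx\|^2\le\alpha^2\|\hr\|^2+\sigma_k^2\beta^2\|\hx\|^2 .
\end{equation}

Put $p=\|\bd_1\|$ and $q=\|\bd_2\|$, so that $p^2+q^2=1$. Then
$\hs_k\|\hx\|\le p$. By (\ref{eq:cos}) and the Cauchy--Schwarz inequality,
\[
  \hs_k\alpha\|\hr\|\le c\,\alpha p+\hs_k\alpha q
  \le c\bigl(\alpha p+\sqrt{1-\alpha^2}\,q\bigr)+\sigma_k\beta q
  \le c+\sigma_k\beta q .
\]
Inserting these two estimates in (\ref{eq:pyth}) gives
\[
  \sigma_k\hs_k\|\bx-\hx\|
  \le\left\|\begin{bmatrix}c\\0\end{bmatrix}
     +\sigma_k\beta\begin{bmatrix}q\\p\end{bmatrix}\right\|
  \le c+\sigma_k\beta . \qedhere
\]
\end{proof}

The right-hand side in \cite[Theorem~3.2]{GMN} is
$\varphi(\sigma_1\beta+c)/\hs_k$, with $\varphi=(1+\sqrt5)/2$. That theorem
follows because $\varphi>1$ and $\sigma_1\ge\sigma_k$. In particular, the ratio
$\sigma_1/\hs_k$, which is large in ill-posed problems, need not appear in the
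pseudoinverse bound.

The improvement passes to the solution.

\begin{theorem}\label{thm:solution}
Under the hypotheses of Theorem~\ref{thm:pinv}, suppose that
$\bx_\ts\ne{\bm 0}$ and let $\br=\bd-\mK\bx_\ts$. Then
\begin{equation}\label{eq:solution}
  \frac{\|\bx_\ts-\hx_\ts\|}{\|\bx_\ts\|}
  \le\frac{\sigma_1}{\sigma_k\hs_k\sqrt{1-\|\br\|^2/\|\bd\|^2}}
  \Bigl(\sigma_k\|\mV_k^T\hV_0\|+\|\hW_{21}\|\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:pinv} gives
$\|\bx_\ts-\hx_\ts\|\le(\sigma_k\beta+c)\|\bd\|/(\sigma_k\hs_k)$. The vector
$\mK\bx_\ts=\mU_k\mU_k^T\bd$ is nonzero and orthogonal to $\br$, so
\[
  \sigma_1\|\bx_\ts\|\ge\|\mK\bx_\ts\|=\sqrt{\|\bd\|^2-\|\br\|^2}>0 .
\]
Divide the first estimate by the second.
\end{proof}

Enlarging the last factor of (\ref{eq:solution}) to
$\varphi(\sigma_1\beta+c)$ gives \cite[Theorem~3.3]{GMN}. One factor
$\sigma_1$ remains in (\ref{eq:solution}), so this bound can still be
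pessimistic when the singular values decay quickly.

\section{Examples}\label{sec:examples}

In this section we test the statements on small matrices. In each case
$\hU=\hV=\mI$.

\subsection{The Gap Condition}\label{ssec:gap}

Let $\mK=\operatorname{diag}(2,1,3)$ and $k=2$. Then $\sigma_k=2$, $\delta=3$
and $b=c=0$, so both right-hand sides in (\ref{eq:subspace}) vanish. However,
the third coordinate vector lies in $\cU$ and in $\cV$, so $\alpha=\beta=1$.
The gap condition therefore cannot be dropped from
Theorem~\ref{thm:subspace}. It can also fail for Kronecker approximations:
negative values of the bound are reported in \cite[Section~4.3]{GMN}.

\subsection{Equality in the Pseudoinverse Bound}

Let $k=1$, $a>0$, $t>0$, and
\[
  \mK=\begin{bmatrix}a&0\\t&0\end{bmatrix},\qquad\text{so that}\qquad
  \sigma_1^2=a^2+t^2,\qquad
  \mK_\ts^\dagger-\hK_\ts^\dagger
  =\frac{t}{a\sigma_1^2}\begin{bmatrix}-t&a\\0&0\end{bmatrix}.
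\]
The left-hand side of (\ref{eq:pinv}) is $t/a$. Since $\hs_1=a$, $\beta=0$ and
$c=t$, so is the right-hand side. For $\mK^T$ the left-hand side is unchanged,
while $c=0$ and $\beta=t/\sigma_1$, and equality holds again. Thus neither term
of (\ref{eq:pinv}) can be given a constant smaller than $1$.

\section{Related Work}\label{sec:related}

In this section we identify the ideas taken from earlier work and the steps
that have been removed.

\subsection{Subspace Bounds}

Theorem~\ref{thm:subspace} is due to Garvey, Meng and Nagy, who modeled it on
the bounds of Fierro and Bunch \cite{FB} for URV and ULV factorizations. Their
proof eliminates one unknown matrix between two identities and takes norms
afterwards.

Taking norms first is shorter, and goes back to Wedin \cite{Wedin72}. A recent
account is given by Li, Truhar and Zhang \cite[(2.17a)--(2.17b)]{LTZ}, who use
it to bound the larger of two unknown norms. In the present setting one would
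introduce ${\bm X}=\hU_0^T\mU_k$ and ${\bm Y}=\hV_0^T\mV_k$, derive the
Sylvester equations
\[
  {\bm X}\mS_k-\mD{\bm Y}=\hW_{21}\hV_k^T\mV_k,\qquad
  {\bm Y}\mS_k-\mD^T{\bm X}=\hW_{12}^T\hU_k^T\mU_k,
\]
and bound the left-hand sides below and the right-hand sides above. The result
is the pair of scalar inequalities in our proof, so the credit for coupling the
two errors in this way belongs to Wedin. The single estimate (\ref{eq:ratio})
replaces the auxiliary matrices, the equations and the estimates of matrix
products. Measuring an angle by such a ratio of lengths is familiar from the
analysis of the power method.

Related block arguments appear in Nakatsukasa \cite[Section~6]{Nak} and in
Dong, Martinsson and Nakatsukasa \cite[Section~5]{DMN}. Cai and Zhang
\cite[Theorem~1]{CZ} give separate left and right bounds of a similar form, in
terms of the smallest singular value of the leading block.

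\subsection{Pseudoinverse and Solution Bounds}

The proof in \cite{GMN} first estimates $\|\mK_\ts-\hK_\ts\|$ through the
distance between two projectors, which introduces $\sigma_1$. It then applies
Wedin's theorem \cite{Wedin73}, which introduces $\varphi$. Our proof takes
neither step.

Its ingredients are standard. Splitting a least squares error into a residual
part and a null space part is basic to \cite{Wedin73}, and Fierro and Hansen
\cite{FH} compare TSVD solutions with those from rank-revealing factorizations
by means of subspace angles. Identity (\ref{eq:flip}) is a well-known property
of orthogonal matrices. Keeping the cosine in (\ref{eq:cos}) is the device
behind the $\tan\theta$ theorem of Davis and Kahan \cite{DK}. Ito and Jin
\cite[Theorem~4.2]{IJ} bound the error of randomized TSVD solutions in terms of
the difference of the truncated operators. We are not aware of an earlier
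statement of (\ref{eq:pinv}).

\section{Concluding Remarks}

Under its implicit gap condition, the subspace theorem of \cite{GMN} reduces to
the ratio estimate (\ref{eq:ratio}) and its transpose. When $\hs_k>0$, the
pseudoinverse and solution bounds follow from an orthogonal splitting of the
error, and the pseudoinverse bound comes out with optimal constants. The proofs
use no perturbation theorem, and they apply to any exact factorization of the
form (\ref{eq:block}). They do not account for rounding errors or for terms
dropped from the Kronecker sum.

\begin{thebibliography}{99}

\bibitem{CZ}
{\sc T.~T. Cai and A.~Zhang}, {\em Rate-optimal perturbation bounds for
singular subspaces with applications to high-dimensional statistics},
Ann. Statist., 46 (2018), pp.~60--89; arXiv:1605.00353.

\bibitem{DK}
{\sc C.~Davis and W.~M. Kahan}, {\em The rotation of eigenvectors by a
perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

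\bibitem{DMN}
{\sc Y.~Dong, P.-G. Martinsson, and Y.~Nakatsukasa}, {\em Efficient bounds and
estimates for canonical angles in randomized subspace approximations},
arXiv:2211.04676, 2022.

\bibitem{FB}
{\sc R.~D. Fierro and J.~R. Bunch}, {\em Bounding the subspaces from rank
revealing two-sided orthogonal decompositions}, SIAM J. Matrix Anal. Appl.,
16 (1995), pp.~743--759.

\bibitem{FH}
{\sc R.~D. Fierro and P.~C. Hansen}, {\em Accuracy of TSVD solutions computed
from rank-revealing decompositions}, Numer. Math., 70 (1995), pp.~453--471.

\bibitem{GMN}
{\sc C.~Garvey, C.~Meng, and J.~G. Nagy}, {\em Singular value decomposition
approximation via Kronecker summations for imaging applications},
arXiv:1803.11525, 2018.

\bibitem{IJ}
{\sc K.~Ito and B.~Jin}, {\em Regularized linear inversion with randomized
singular value decomposition}, arXiv:1909.01947, 2019.

\bibitem{LTZ}
{\sc R.-C. Li, N.~Truhar, and L.-H. Zhang}, {\em On Stewart's perturbation
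theorem for SVD}, arXiv:2406.06901, 2024.

\bibitem{Nak}
{\sc Y.~Nakatsukasa}, {\em Sharp error bounds for Ritz vectors and approximate
singular vectors}, arXiv:1810.02532, 2018.

\bibitem{Wedin72}
{\sc P.-\AA. Wedin}, {\em Perturbation bounds in connection with singular value
decomposition}, BIT, 12 (1972), pp.~99--111.

\bibitem{Wedin73}
{\sc P.-\AA. Wedin}, {\em Perturbation theory for pseudo-inverses}, BIT,
13 (1973), pp.~217--232.

\end{thebibliography}

\end{document}
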